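# Lyapunov Inequalities and the Distance to Uncontrollability

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair $(A,B)$ is controllable if and only if a certain homogeneous Linear Matrix Inequality (LMI) has no nonzero solution. We determine how far this criterion can be made quantitative. Let $\|[A\ B]\|\le 1$, and let the distance to uncontrollability be at least $\delta$. In the worst case, the least amount by which a matrix of unit norm violates the LMI is $\exp(-\tau_0/\delta^2+O(1/\delta))$, where $\tau_0=0.897\ldots$. The same law holds for the Lyapunov inequalities of any fixed intersection of open disks and half-planes that meets the open unit disk, with $\tau_0$ replaced by the maximum of a Green potential. One family of real single-input systems attains all these exponents. For Lyapunov tests built from $k\ge2$ lines and circles, the best worst-case margin is $\exp(-\Theta(1/(k\delta)^2))$, up to factors polynomial in $k$ and $1/\delta$. An LMI of a different form has a margin polynomial in $\delta$.

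## 1 Introduction

Balakrishnan and Vandenberghe [BV03] use theorems of alternatives to translate LMIs into properties of linear systems. One of their results [BV03, Proposition 10] is that $(A,B)$ is controllable if and only if $P=0$ is the only Hermitian solution of

$$A^*P+PA\le 0,\qquad PB=0. \tag{1}$$

They also treat semidefinite $P$, and Lyapunov inequalities for general disks and half-planes [BV03, Proposition 8 and §3.3].

These results concern exact solutions, whereas a numerical method works to a tolerance. In this paper, we ask how nearly such inequalities can be satisfied by a system at distance $\delta$ from every uncontrollable one. We call the least violation by a matrix of unit norm the *margin*. For pairs with $\|[A\ B]\|\le1$, we obtain the following answers.

- The worst-case margin of (1), over all numbers of states and inputs, is $\exp(-\tau_0/\delta^2+O(1/\delta))$ with $\tau_0=0.897\ldots$. For example, there is a system of order $100$ with $\delta=0.1$ and margin below $10^{-36}$.

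- For an intersection $\Omega$ of finitely many open disks and half-planes that meets the open unit disk, the *exact exponent* is the maximum of a Green potential of $\Omega$. It does not depend on the inequalities chosen to describe $\Omega$.

- Testing several regions separately helps only slowly. For a margin polynomial in $\delta$, the number of boundary lines and circles must be of order $1/(\delta\sqrt{\log(1/\delta)})$, even if they are chosen with knowledge of the system. That many also suffice.

- The obstruction does not extend to all LMIs. We give a semidefinite program, with blocks of size $2n$ and $n+m$, whose optimal value lies between $\delta^6/196$ and $\delta^2$.

The distance to uncontrollability goes back to Paige [Pai81] and Eising [Eis84]. Boley and Lu [BL86] relate it to the Gramian, and Gahinet and Laub [GL92] to Riccati equations. Tsiamis and Pappas [TP21] give discrete-time chains with $\delta$ of order $1/n$ that are exponentially hard to excite. They also bound the inverse Gramian by an exponential in the controllability index; see [TZM+22] for Riccati solutions. Those examples exhibit growth exponential in $1/\delta$, rather than in $1/\delta^2$.

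Our lower bounds on the margin use an idea from work on the corona problem, where the curvature of a family of subspaces is offset by a bounded subharmonic function. The closest result is that of Treil and Wick [TW09, Theorem 0.6]. For a matrix pencil on a disk, it yields an analytic one-sided inverse of norm $\exp(O(1/\delta^2))$, but not the sharp exponent. LMI lower bounds on $\delta$ appear in [Ebi08, DSS09]; we know of no published dimension-free guarantee for them.

Throughout, $\|\cdot\|$ is the spectral norm and $|\cdot|$ the Euclidean norm. $\mathcal S^n$ is the set of Hermitian $n\times n$ matrices, $\mathbf D$ is the open unit disk, and $dS$ is the element of area. We write $\partial=\partial/\partial s$ and $\bar\partial=\partial/\partial\bar s$, so that $\partial\bar\partial$ is a quarter of the Laplacian. The potential theory that we use can be found in [Ran95].

## 2 Margins

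Let $A\in\mathbf C^{n\times n}$ and $B\in\mathbf C^{n\times m}$, with $m\ge1$, and put

$$V=[A\ \ B],\qquad E=[I\ \ 0],\qquad F(s)=V-sE .$$

The pair is *normalized* if $\|V\|\le1$. Its distance to the uncontrollable pairs, under complex perturbations, is [Eis84]

$$\delta(A,B)=\min_{s\in\mathbf C}\sigma_{\min}(F(s)).$$

For a normalized pair, $\delta(A,B)\le1$ and $\sigma_{\min}(F(s))\ge|s|-1$.

### 2.1 Lyapunov tests

Condition (1) can be written $\mathcal L(P)\le0$, where

$$\mathcal L(P)=V^*PE+E^*PV=\begin{bmatrix}A^*P+PA&PB\\ B^*P&0\end{bmatrix}.$$

Its *margin* is

$$\mu(A,B)=\min\{\lambda_{\max}(\mathcal L(P))\mid P\in\mathcal S^n,\ \|P\|=1\}.$$

More generally, consider a function

$$\theta(s)=a|s|^2+b\bar s+\bar bs+c,\qquad a,c\in\mathbf R,\quad ac<|b|^2,$$

scaled so that $|a|\le1$ and $|b|\le1$. Its zero set is a line or a circle. Define

$$\mathcal L_\theta(P)=aV^*PV+bV^*PE+\bar bE^*PV+cE^*PE .$$

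With a finite nonempty list $\Theta$ of such functions we associate the margin

$$\mu_\Theta(A,B)=\min_{P\ge0,\ \|P\|=1}\ \max_{\theta\in\Theta}\ \lambda_{\max}(\mathcal L_\theta(P)).$$

Note that

$$F(s)z=0\quad\Longrightarrow\quad z^*\mathcal L_\theta(P)z=\theta(s)\,(Ez)^*P(Ez). \tag{2}$$

Taking $\theta(s)>0$ shows that $\mu_\Theta\ge0$. If $y^*F(s)=0$, then $\mathcal L_\theta(yy^*)=\theta(s)E^*yy^*E$. Hence $\mu_\Theta=0$ whenever an uncontrollable mode $s$ satisfies $\theta(s)\le0$ for all $\theta\in\Theta$.

### 2.2 Green potentials

Let $U\ne\mathbf C$ be open and convex. Let $g_U(s,w)$ be its Green function, with singularity $-\log|s-w|$, and define

$$G_U(s)=\frac2\pi\iint_{U\cap\mathbf D}g_U(s,w)\,dS(w),\qquad \tau(U)=\sup_{s\in U}G_U(s).$$

Thus $G_U$ vanishes on the boundary of $U$, and $-\partial\bar\partial G_U$ is the indicator function of $\mathbf D$ in $U$.

The Green function increases with $U$ and is invariant under similarities of the plane. For a half-plane it equals $\log|(s-w')/(s-w)|$, where $w'$ is the mirror image of $w$. Comparison with a half-plane containing $U$ shows that $\tau(U)<\infty$ and $G_U(s)=O(1/|s|)$.

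**Example 1** If $U\subseteq\mathbf D$ is a disk with center $s_0$ and radius $r$, then $G_U(s)=r^2-|s-s_0|^2$ and $\tau(U)=r^2$.

**Example 2** For the left or right half-plane we write $\tau(U)=\tau_0$. Appendix B shows that

$$\tau_0=\max_{0\le x\le1}\Big(-2x^2+\frac8\pi\sum_{l=1,3,5,\ldots}\frac{(-1)^{(l+1)/2}\,x^l}{l^2(l-2)}\Big)=0.897\ldots \tag{3}$$

### 2.3 Two preliminary estimates

In this subsection, $(A,B)$ is normalized and $\delta(A,B)\ge\delta>0$. Define the smooth matrix functions

$$H=(FF^*)^{-1},\qquad F^\dagger=F^*H,\qquad \Pi=I-F^\dagger F .$$

Here $\Pi(s)$ is the orthogonal projector onto the nullspace of $F(s)$. Also let

$$\kappa(\rho)=\frac{\min(1,\rho^{-2})}{\max(\delta,\rho-1)^2},\qquad \rho\ge0.$$

This function is Lipschitz, nonincreasing, and constant on $[0,1]$. The measure $d\nu=-d\kappa$ on $[1,\infty)$ satisfies

$$\kappa(|w|)=\int\mathbf 1_{\{|w|<\rho\}}\,d\nu(\rho),\qquad \int d\nu=\frac1{\delta^2},\qquad \int(\rho^2-1)\,d\nu=\int_1^\infty2\rho\kappa\,d\rho\le\frac4\delta. \tag{4}$$

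**Lemma 1** *Let $y\in\mathbf C^n$ be a unit vector, and let $q(s)=|\Pi(s)E^*y|^2$.*

1. *Wherever $q>0$, we have $\partial\bar\partial\log q\ge-\kappa(|s|)$.*
2. *$\sup_s q(s)\ge\delta^4/25$.*

The proof is in Appendix A.

**Lemma 2** *Let $U\ne\mathbf C$ be open and convex, and suppose $\max_{\theta\in\Theta}\theta(s)\ge\gamma>0$ for all $s\notin U$. Let $\Phi\ge0$ be a bounded $C^2$ function on $U$ with $\partial\bar\partial\Phi\le-\kappa(|s|)$. Then*

$$\mu_\Theta(A,B)\ge\frac{\gamma\delta^4}{25}\exp(-\sup\Phi).$$

*Proof.* Let $P$ attain the margin, and let $y$ be a unit eigenvector of $P$ with eigenvalue one. Then $P\ge yy^*$. The vector $z=\Pi(s)E^*y$ satisfies $|z|^2=y^*Ez=q(s)$. Therefore (2) gives $q(s)\le\mu_\Theta/\gamma$ for $s\notin U$.

By Lemma 1, $\log q-\Phi$ is subharmonic on $U$; at zeros of $q$ the mean value inequality is automatic. It is also bounded above. The maximum principle, with infinity as an exceptional boundary point, gives $q\le(\mu_\Theta/\gamma)e^{\Phi}$ on $U$. Now apply the second part of Lemma 1. □

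**Remark 1** For a controllable pair, $\mu_\Theta>0$ for every list $\Theta$. Otherwise (2) would make the real-analytic function $q$ vanish on an open set, and hence everywhere. ◇

## 3 A chain of integrators

Let $(A_n,B_n)$ be the real single-input system

$$\dot x_l=\sqrt{\frac{l+1}{n}}\;x_{l+1},\qquad l=0,\ldots,n-1,\qquad x_n=u .$$

The matrix $A_n$ is a scaled truncation of the annihilation operator of the harmonic oscillator [Bar61]. The next proof uses its commutation relation.

**Proposition 1** *The pair $(A_n,B_n)$ is normalized, and $\delta(A_n,B_n)=1/\sqrt n$.*

*Proof.* We have $VV^*=\mathbf{diag}(1,\ldots,n)/n$ and $A_n^*A_n=\mathbf{diag}(0,\ldots,n-1)/n$. Thus $\|V\|=1$ and

$$F(s)F(s)^*=(A_n-sI)^*(A_n-sI)+I/n .$$

The first term on the right is singular at $s=0$. □

The nullspace of $F(s)$ is spanned by the vector $z(s)$ with entries $z_l(s)=s^l\sqrt{n^l/l!}$, $l=0,\ldots,n$. Define

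$$K(s)=|z(s)|^2=\sum_{l=0}^n\frac{(n|s|^2)^l}{l!},$$

$$\varphi(s)=1+\frac1\pi\iint_{\mathbf D}\log|s-w|^2\,dS(w)=\begin{cases}|s|^2,&|s|\le1,\\ 1+\log|s|^2,&|s|\ge1.\end{cases}$$

Then

$$\frac{e^{n\varphi(s)}}{e\sqrt n}\le K(s)\le e^{n\varphi(s)}. \tag{5}$$

The upper bound follows from the exponential series. For $|s|\ge1$, the lower bound follows from the term $l=n$ and the inequality $n!\le e\,n^{n+1/2}e^{-n}$. It extends to $|s|\le1$ because $e^{-t}\sum_{l\le n}t^l/l!$ decreases in $t\ge0$.

The following lemma produces nearly feasible matrices for this system.

**Lemma 3** *Suppose that $a\ge0$ for every $\theta\in\Theta$. Let $U$ be a nonempty open convex subset of $\{|s|<R\}$ on which every $\theta\in\Theta$ is at most $-\gamma<0$. Then*

$$\mu_\Theta(A_n,B_n)\le 11\,n^{5/2}(R+1)^2\Big(1+\frac{(R+1)^2}{\gamma}\Big)e^{-n\tau(U)}.$$

*Proof.* Let $s_1\in U$ maximize $G_U$. Let $\psi$ map $\mathbf D$ conformally onto $U$, with $\psi(0)=s_1$. It extends continuously to the unit circle, and we write $\mathbf{avg}$ for the mean over that circle.

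Let $T$ be multiplication by $\psi$ on the Hardy space $\mathbf H_2$ of the disk. Let $T_F:\mathbf H_2^{n+1}\to\mathbf H_2^n$ be multiplication by $F(\psi)$, and put

$$\eta=\inf_{\|h\|=1}\|T_F^*h\|\le R+1 .$$

We first show that

$$\eta^2\le 4e\,n^{3/2}(R+1)^2e^{-n\tau(U)}. \tag{6}$$

We may assume $\eta>0$. Applying $T_F^*(T_FT_F^*)^{-1}$ to the $n$ constant coordinate vectors gives a matrix $L$ with entries in $\mathbf H_2$ such that

$$F(\psi)L=I,\qquad \mathbf{avg}\,\|L\|^2\le n/\eta^2 .$$

The matrix $I-LF(\psi)$ is a projection onto the nullspace of $F(\psi)$. Since $z_0=1$, it equals $z(\psi)\ell$, where $\ell$ is its first row. Moreover $\ell z(\psi)=1$. It follows that

$$|\ell(0)|^2\ge\frac1{K(s_1)},\qquad \mathbf{avg}\big(K(\psi)|\ell|^2\big)\le2+\frac{2n(R+1)^2}{\eta^2}\le\frac{4n(R+1)^2}{\eta^2}.$$

The entries of $\ell$ are in $\mathbf H_2$, so $\log|\ell(0)|^2\le\mathbf{avg}\log|\ell|^2$. Jensen's inequality and (5) now give

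$$\log\frac{4n(R+1)^2}{\eta^2}\ \ge\ \mathbf{avg}\log K(\psi)-\log K(s_1)\ \ge\ n\big(\mathbf{avg}\,\varphi(\psi)-\varphi(s_1)\big)-\log(e\sqrt n).$$

Since $\partial\bar\partial\varphi$ is the indicator of $\mathbf D$, the Poisson–Jensen formula gives $\mathbf{avg}\,\varphi(\psi)-\varphi(s_1)=G_U(s_1)$. This proves (6).

Next take $h\in\mathbf H_2^n$ with $\|h\|=1$, and let $P=\mathbf{avg}\,hh^*$. Then $P\ge0$ and $\mathbf{Tr}\,P=1$, so $\|P\|\ge1/n$. For a unit vector $v\in\mathbf C^{n+1}$, define the scalar functions $f=(Ev)^*h$ and $g=(Vv)^*h$. We have

$$g=T^*f+v^*T_F^*h,\qquad v^*\mathcal L_\theta(P)v=a\|g\|^2+2\Re\big(b\,\mathbf{avg}(g\bar f)\big)+c\|f\|^2 .$$

Also $\|T^*f\|^2\le\mathbf{avg}|\psi f|^2$ and $\mathbf{avg}((T^*f)\bar f)=\mathbf{avg}(\bar\psi|f|^2)$. With $\epsilon=\|T_F^*h\|$, and using $0\le a\le1$ and $|b|\le1$, we obtain

$$v^*\mathcal L_\theta(P)v\le\mathbf{avg}\big(\theta(\psi)|f|^2\big)+2(R+1)\epsilon\|f\|+\epsilon^2\le\Big(1+\frac{(R+1)^2}{\gamma}\Big)\epsilon^2 .$$

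The last step uses $\theta(\psi)\le-\gamma$ and completes the square. Divide by $\|P\|$, let $\epsilon$ tend to $\eta$, and apply (6). □

## 4 The controllability criterion

The matrix $P$ in (1) may be indefinite. We first reduce to the semidefinite case.

For a controllable pair, let $X>0$ be the stabilizing solution of

$$A^*X+XA-XBB^*X+I=0,$$

and let $X'$ be the corresponding solution for $(-A,-B)$. Let $\mu_+$ and $\mu_-$ be the margins $\mu_\Theta$ for the single functions $-2\Re s$ and $2\Re s$, respectively. The next statement is a form of the classical extremal property of Riccati solutions [Wil71].

**Proposition 2** *If $(A,B)$ is controllable, then $\mu=\min(\mu_+,\mu_-)=1/\max(\|X\|,\|X'\|)$.*

*Proof.* Clearly $\mu\le\min(\mu_+,\mu_-)$. The Riccati equation says that

$$I+\mathcal L(X)=[B^*X\ \ I]^*[B^*X\ \ I]. \tag{7}$$

Hence $\mu_+\le1/\|X\|$, and similarly $\mu_-\le1/\|X'\|$.

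Conversely, suppose $\mathcal L(P)\le\epsilon I$, so that $\frac{d}{dt}x^*Px\le\epsilon(|x|^2+|u|^2)$ along trajectories. Integrating with $u=-B^*Xx$ gives $-P\le\epsilon X$. The same argument for $(-A,-B)$ gives $P\le\epsilon X'$. Thus $\|P\|\le\epsilon\max(\|X\|,\|X'\|)$. □

**Theorem 1**

1. *Every normalized pair with $\delta(A,B)\ge\delta>0$ satisfies $\mu(A,B)\ge\exp(-\tau_0/\delta^2-24/\delta)$.*
2. *For every $n\ge1$, $\mu(A_n,B_n)\le11\sqrt n\,e^{-\tau_0n}$.*

*Consequently, the infimum of $\mu$ over normalized pairs with $\delta(A,B)\ge\delta$ is $\exp(-\tau_0/\delta^2+O(1/\delta))$.*

*Proof.* For the first statement, it suffices by Proposition 2 and symmetry to bound $\mu_+$. We apply Lemma 2 with $U=\{\Re s>-\delta\}$, $\gamma=2\delta$, and

$$\Phi(s)=\frac2\pi\iint_Ug_U(s,w)\,\kappa(|w|)\,dS(w). \tag{8}$$

For $\rho\ge1$, the set $U\cap\rho\mathbf D$ lies in the half-disk with center $-\delta$ and radius $\rho(1+\delta)$. By scaling, its Green potential is at most $\tau_0\rho^2(1+\delta)^2$. It follows from (4) that

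$$\sup\Phi\le\tau_0(1+\delta)^2\Big(\frac1{\delta^2}+\frac4\delta\Big)\le\frac{\tau_0}{\delta^2}+\frac{19}\delta .$$

Finally, $2\delta^5/25\ge e^{-5/\delta}$.

For the second statement, consider the polynomial $p(s)=[B_n^*X\ \ 1]\,z(s)$. By (2) and (7),

$$|p(s)|^2=K(s)+2\Re s\,(Ez(s))^*X(Ez(s)).$$

So $p$ has no zeros in the closed right half-plane, and there $\log|p|^2$ is the Poisson integral of $\log K(j\omega)$.

The Poisson integral of $\log|j\omega-w|$ is $\log|s-w|$ if $\Re w<0$, and $\log|s+\bar w|$ if $\Re w>0$. The Poisson integral of $\varphi$ is therefore $\varphi+G$, where $G$ is the potential of §2.2 for the right half-plane. By Appendix B, $G(s)=\tau_0$ at some $s\in(0,1]$. At this point (5) gives

$$1+2\|X\|\ge\frac{|p(s)|^2}{K(s)}\ge\frac{e^{\tau_0n}}{e\sqrt n}.$$

The matrix (7) is singular, so $1\le\|\mathcal L(X)\|\le2\|X\|$. Hence $\|X\|\ge e^{\tau_0n}/(4e\sqrt n)$, and Proposition 2 applies.

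For the last assertion, take $n=\lfloor\delta^{-2}\rfloor$ and use Proposition 1. □

**Example 3** The pair $(A_{100},B_{100})$ has norm one and remains controllable under every perturbation of norm less than $0.1$. Yet there is a Hermitian $P$ with $\|P\|=1$ and $\mathcal L(P)\le10^{-36}I$.

## 5 Generalized Lyapunov inequalities

### 5.1 Convex regions

The same chain attains the worst-case exponent for every intersection of disks and half-planes that meets $\mathbf D$.

**Theorem 2** *Suppose that $a\ge0$ for every $\theta\in\Theta$, and that*

$$\Omega=\{s\mid\theta(s)<0\text{ for all }\theta\in\Theta\}$$

*meets $\mathbf D$. There is a constant $C$, depending only on $\Theta$, with the following properties.*

1. *Every normalized pair with $\delta(A,B)\ge\delta>0$ satisfies $\mu_\Theta(A,B)\ge\exp(-\tau(\Omega)/\delta^2-C/\delta)$.*
2. *For every $n\ge2$, $\mu_\Theta(A_n,B_n)\le Cn^8e^{-\tau(\Omega)n}$.*

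*Consequently, the worst-case margin is $\exp(-\tau(\Omega)/\delta^2+O(1/\delta))$ as $\delta\to0$.*

*Proof.* Fix $s_0\in\Omega\cap\mathbf D$. The function $\hat\theta=\max_{\theta\in\Theta}\theta$ is convex, and $\hat\theta(s_0)=-\gamma_0<0$. For a set $W$ and $\lambda>0$, write $W^\lambda=s_0+\lambda(W-s_0)$. Convexity gives

$$\hat\theta\ge(\lambda-1)\gamma_0\ \text{ outside }\Omega^\lambda\quad(\lambda>1),\qquad \hat\theta\le-(1-\lambda)\gamma_0\ \text{ on }\Omega^\lambda\quad(\lambda<1).$$

By scaling, the Green potential in $\Omega^\lambda$ of the set $\Omega^\lambda\cap\mathbf D^\lambda$ has supremum $\lambda^2\tau(\Omega)$.

For the first statement, use Lemma 2 with $U=\Omega^{1+\delta}$, $\gamma=\delta\gamma_0$, and $\Phi$ as in (8). Given $\rho\ge1$, put

$$\lambda=1+\delta+\frac{\rho-1}{1-|s_0|}.$$

Then $U\subseteq\Omega^\lambda$ and $\rho\mathbf D\subseteq\mathbf D^\lambda$. Hence the potential in $U$ of $U\cap\rho\mathbf D$ is at most $\lambda^2\tau(\Omega)$. We have $\lambda^2\le(1+\delta)^2+C_1(\rho^2-1)$, with $C_1$ depending only on $s_0$. By (4),

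$$\sup\Phi\le\tau(\Omega)\Big(\frac{(1+\delta)^2}{\delta^2}+\frac{4C_1}\delta\Big)=\frac{\tau(\Omega)}{\delta^2}+O(1/\delta).$$

For the second statement, let $\lambda=1-1/n$ and $U=\Omega^\lambda\cap\{|s|<n\}$. Since $\mathbf D^\lambda\subseteq\mathbf D$, we have $\tau(\Omega^\lambda)\ge\lambda^2\tau(\Omega)$. Comparison with a fixed half-plane containing $\Omega$ shows that $G_{\Omega^\lambda}\le C_2/n$ for $|s|\ge n$. The function $G_{\Omega^\lambda}-G_U$ is harmonic in $U$, with boundary values at most $C_2/n$. Therefore

$$\tau(U)\ge\tau(\Omega^\lambda)-C_2/n\ge\tau(\Omega)-O(1/n).$$

Now apply Lemma 3 with $R=n$ and $\gamma=\gamma_0/n$. □

**Remark 2** Adding a fixed number of redundant disks or half-planes to $\Theta$ cannot improve the exponent. For $\theta(s)=|s|^2-1$, which gives the discrete-time Lyapunov inequality, the exponent is $\tau(\mathbf D)=1$. ◇

### 5.2 Tests with several regions

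Smaller regions have smaller exponents, so one may try to improve the criterion by subdividing the plane. A *Lyapunov test with $k$ boundaries* is a finite family of lists $\Theta$ with two properties:

- The sets $\{s\mid\theta(s)\le0\text{ for all }\theta\in\Theta\}$ cover the closed unit disk.
- The functions in all the lists have at most $k$ distinct zero sets.

Here $a<0$ is allowed, so the regions need not be convex. The margin of the test is the least of its margins $\mu_\Theta$. By §2.1 and Remark 1, a normalized pair is controllable if and only if this margin is positive.

**Theorem 3**

1. *For each $k\ge2$ there is a Lyapunov test with $k$ boundaries whose margin, on every normalized pair with $\delta(A,B)\ge\delta>0$, is at least*
$$\frac{\delta^5}{700}\exp\Big(-\frac{16}{k^2\delta^2}\Big).$$
2. *There is an absolute constant $C$ such that, for all $k,n\ge1$, every Lyapunov test with $k$ boundaries has margin at most*
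$$\frac{Ck^3}{\delta^5}\exp\Big(-\frac1{800\,k^2\delta^2}\Big)$$
*on $(A_n,B_n)$, where $\delta=1/\sqrt n$.*

*Proof.* For the first statement, divide $-1\le\Re s\le1$ into $k-1$ strips of width $w=2/(k-1)\le4/k$. Describe the strip $\alpha\le\Re s\le\alpha+w$ by the functions $2(\alpha-\Re s)$ and $2(\Re s-\alpha-w)$. Let $U$ be the open strip obtained by widening it by $\delta$ on each side. Lemma 2 applies with $\gamma=2\delta$ and

$$\Phi(s)=2\delta^{-2}(\Re s-\alpha+\delta)(\alpha+w+\delta-\Re s),$$

because $\partial\bar\partial\Phi=-\delta^{-2}$. The claim follows from

$$\sup\Phi=\frac{(w+2\delta)^2}{2\delta^2}\le\frac{w^2}{\delta^2}+4,\qquad \frac{25e^4}2<700.$$

For the second statement, let $r=1/(20k)$. The part of a line or circle in the closed unit disk is connected and has length at most $2\pi$. Its closed $r$-neighborhood has area at most $4\pi r+\pi r^2<\pi/(4k)$. Therefore $k$ such neighborhoods cannot cover $\{|s|\le1/2\}$.

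So there is an $s_0$ with $|s_0|\le1/2$ such that the disk $|s-s_0|\le r$ meets none of the boundaries. Choose a list $\Theta$ whose region contains $s_0$. Every $\theta\in\Theta$ is negative on this disk.

We compare $\theta$ with $\theta_0(s)=|s-s_0|^2-r^2$. With $\beta=as_0+b$, we have

$$\theta(s_0+\zeta)=a|\zeta|^2+2\Re(\beta\bar\zeta)+\theta(s_0),$$

and hence $ar^2+2|\beta|r+\theta(s_0)\le0$. Put $t=a+|\beta|/r$, so that $t\le3/r$. We also have $t\ge0$. Otherwise $a<0$, and the point $s_0-\beta/a$, where $\theta$ takes its positive maximum, would lie in the disk.

For $P\ge0$ and $F_0=F(s_0)$, we obtain

$$\begin{aligned}\mathcal L_\theta(P)&=aF_0^*PF_0+\beta F_0^*PE+\bar\beta E^*PF_0+\theta(s_0)E^*PE\\&\le tF_0^*PF_0+(|\beta|r+\theta(s_0))E^*PE\\&\le t\,\mathcal L_{\theta_0}(P).\end{aligned}$$

Thus $\mu_\Theta\le(3/r)\mu_{\{\theta_0\}}$. Apply Lemma 3 to $\theta_0$, with $U=\{|s-s_0|<r/\sqrt2\}$, $R=1$ and $\gamma=r^2/2$. By Example 1, $\tau(U)=r^2/2=1/(800k^2)$. □

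**Remark 3** The system in the second statement does not depend on the test, so the bound also covers tests tailored to the system. For fixed $p$ and $\delta\to0$, a worst-case margin of at least $\delta^p$ requires

$$k\ge\frac{c_p}{\delta\sqrt{\log(1/\delta)}}$$

for some $c_p>0$. By the first statement, a number of boundaries of this order gives a polynomial margin. ◇

## 6 An LMI with polynomial margin

For $Z\in\mathcal S^{n+m}$, define

$$\mathcal M(Z)=\begin{bmatrix}VZV^*&EZV^*\\ VZE^*&EZE^*\end{bmatrix}.$$

This is $\left[\begin{smallmatrix}V\\E\end{smallmatrix}\right]Z\left[\begin{smallmatrix}V\\E\end{smallmatrix}\right]^*$ with its off-diagonal blocks exchanged, an operation known as partial transposition [Per96]. Consider the semidefinite program

$$\begin{array}{ll}\text{maximize}&t\\ \text{subject to}&\mathcal M(Z)\ge\mathbf{diag}(tI,0),\quad 0\le Z\le I.\end{array} \tag{9}$$

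It is a relaxation of the same general kind as those in [Ebi08, DSS09]. The use of a second $\bar\partial$-derivative in the following proof is adapted from Putinar's work on hyponormal operators [Put84].

**Theorem 4** *For a normalized pair with $\delta=\delta(A,B)$, the optimal value of (9) satisfies*

$$\delta^6/196\le t_{\rm opt}\le\delta^2.$$

*Proof.* Let $(t,Z)$ be feasible. For every unit vector $y$ and every $s$,

$$t\le\begin{bmatrix}y\\-sy\end{bmatrix}^*\mathcal M(Z)\begin{bmatrix}y\\-sy\end{bmatrix}=y^*F(s)ZF(s)^*y\le|F(s)^*y|^2 .$$

Hence $t\le\delta^2$. If $\delta=0$, the feasible point $(0,0)$ completes the proof.

Suppose $\delta>0$, and let $N=\bar\partial^2F^\dagger$. Appendix A shows that

$$VN=sEN,\qquad\iint EN\,dS=0,\qquad\iint\bar sEN\,dS=\pi I,\qquad\Gamma:=\iint\|N\|\,dS\le\frac{14\pi}{\delta^3}, \tag{10}$$

where the integrals are over $\mathbf C$. Define

$$Z=\frac1\Gamma\iint\frac{NN^*}{\|N\|}\,dS,$$

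with the integrand equal to zero where $N=0$. Then $0\le Z\le I$. For $y_1,y_2\in\mathbf C^n$, (10) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\begin{bmatrix}y_1\\y_2\end{bmatrix}^*\mathcal M(Z)\begin{bmatrix}y_1\\y_2\end{bmatrix}&=\frac1\Gamma\iint\frac{|(\bar sy_1^*+y_2^*)EN|^2}{\|N\|}\,dS\\&\ge\frac1{\Gamma^2}\Big|\iint(\bar sy_1^*+y_2^*)EN\,dS\Big|^2=\frac{\pi^2}{\Gamma^2}|y_1|^2 .\end{aligned}$$

So $t=\pi^2/\Gamma^2\ge\delta^6/196$ is feasible. □

**Proposition 3** *For a normalized pair with $\delta=\delta(A,B)$, the following are strong alternatives.*

1. *Some $Z\in\mathcal S^{n+m}$ satisfies $\mathcal M(Z)>0$.*
2. *The pair $(A,B)$ is uncontrollable.*

*In the first case, one can choose $0\le Z\le I$ with $\mathcal M(Z)\ge(\delta^6/1960)I$.*

*Proof.* If $y^*F(s)=0$, the quadratic form of $\mathcal M(Z)$ vanishes at $(y,-sy)$. So the statements exclude each other.

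Now let the pair be controllable, and take $(t,Z)$ feasible in (9) with $t=\delta^6/196$. Since $\|A\|\le1$, we have $\mathcal M(I)\ge\mathbf{diag}(-2I,I/2)$. The matrix $Z'=(Z+tI/4)/(1+t/4)$ therefore satisfies $0\le Z'\le I$ and $\mathcal M(Z')\ge(t/10)I$. □

**Example 4** For $(A_n,B_n)$, the point $Z=I$, $t=1/n$ is feasible in (9), because $VV^*-A_n^*A_n=I/n$. Thus (9) returns $\delta^2$ exactly on the systems that attain the exponents in Theorems 1 and 2.

## 7 Conclusions

For normalized pairs, we have found the exact worst-case exponent of the LMI controllability criterion, and of its versions for intersections of disks and half-planes. Subdividing the plane with $k$ lines and circles reduces the exponent by a factor of order $k^2$, and no more. A partial transposition gives a polynomial margin with a single LMI. We have not determined the best constant in the exponent of Theorem 3, or the best power of $\delta$ in the lower bound of Theorem 4.

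## References

[Bar61] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 14:187–214, 1961.

[BL86] D. L. Boley and W.-S. Lu. Measuring how far a controllable system is from an uncontrollable one. *IEEE Trans. Aut. Control*, 31(3):249–251, 1986.

[BV03] V. Balakrishnan and L. Vandenberghe. Semidefinite programming duality and linear time-invariant systems. *IEEE Trans. Aut. Control*, 48(1):30–41, 2003. Statement numbers refer to the report version.

[DSS09] B. Dumitrescu, B. C. Şicleru, and R. Ştefan. Computing the controllability radius: a semi-definite programming approach. *IET Control Theory Appl.*, 3(6):654–660, 2009.

[Ebi08] Y. Ebihara. Computing the distance to uncontrollability via LMIs: lower bound computation with exactness verification. *Syst. Control Letters*, 57(9):763–771, 2008.

[Eis84] R. Eising. Between controllable and uncontrollable. *Syst. Control Letters*, 4(5):263–264, 1984.

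[GL92] P. Gahinet and A. J. Laub. Algebraic Riccati equations and the distance to the nearest uncontrollable pair. *SIAM J. Control Optim.*, 30(4):765–786, 1992.

[Pai81] C. C. Paige. Properties of numerical algorithms related to computing controllability. *IEEE Trans. Aut. Control*, 26(1):130–138, 1981.

[Per96] A. Peres. Separability criterion for density matrices. *Phys. Rev. Lett.*, 77:1413–1415, 1996.

[Put84] M. Putinar. Hyponormal operators are subscalar. *J. Operator Theory*, 12:385–395, 1984.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[TP21] A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

[TW09] S. Treil and B. D. Wick. Analytic projections, corona problem and geometry of holomorphic vector bundles. *J. Amer. Math. Soc.*, 22(1):55–76, 2009. arXiv:math/0702756.

[TZM+22] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035, 2022.

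[Wil71] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Aut. Control*, 16(6):621–634, 1971.

## A Proofs of Lemma 1 and of (10)

Write $\sigma=\sigma_{\min}(F(s))$, so that $\sigma\ge\max(\delta,|s|-1)$. From $F\Pi=0$ we get $sE\Pi=V\Pi$. Hence

$$\|F^\dagger\|=\sigma^{-1},\qquad\|H\|=\sigma^{-2},\qquad\|E\Pi\|\le\min(1,|s|^{-1}).$$

Since $\bar\partial F=0$ and $\bar\partial F^*=-E^*$, differentiation gives

$$\bar\partial H=(F^\dagger)^*E^*H,\quad\bar\partial F^\dagger=-\Pi E^*H,\quad\bar\partial\Pi=\Pi E^*(F^\dagger)^*,\quad\partial\Pi=F^\dagger E\Pi. \tag{11}$$

At infinity, $EF^\dagger=-I/s+O(|s|^{-2})$ and $\bar\partial F^\dagger=O(|s|^{-3})$. Apply Green's formula $\iint\bar\partial f\,dS=\frac1{2j}\oint f\,ds$ on large disks. It yields

$$\iint E\Pi E^*H\,dS=-\iint E\,\bar\partial F^\dagger\,dS=\pi I. \tag{12}$$

### A.1 Lemma 1

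Put $v=\Pi E^*y$ and $w=\Pi E^*(F^\dagger)^*E^*y$. Then $q=y^*E\Pi E^*y=|v|^2$, and (11) gives

$$\partial q=w^*v,\qquad\partial\bar\partial q=|w|^2-v^*\Pi E^*HE\Pi v\ge|w|^2-\kappa(|s|)q .$$

As $|\partial q|^2\le|w|^2q$, we conclude that

$$\partial\bar\partial\log q=\frac{\partial\bar\partial q}{q}-\frac{|\partial q|^2}{q^2}\ge-\kappa(|s|).$$

For the second statement, multiply (12) by $y^*$ on the left and by $y$ on the right:

$$\pi=\iint v^*\Pi E^*Hy\,dS\le\sqrt{\sup q}\iint\frac{\min(1,|s|^{-1})}{\max(\delta,|s|-1)^2}\,dS=\pi\sqrt{\sup q}\,\Big(\frac1{\delta^2}+\frac4\delta\Big).$$

Since $\delta\le1$, this gives $\sup q\ge\delta^4/25$.

### A.2 The relations (10)

By (11), $N=-2\Pi E^*(F^\dagger)^*E^*H$. Therefore $FN=0$, $\|N\|\le2\sigma^{-3}$, and $N=O(|s|^{-4})$ at infinity. We have

$$EN=\bar\partial(E\bar\partial F^\dagger),\qquad\bar sEN=\bar\partial(\bar sE\bar\partial F^\dagger)-E\bar\partial F^\dagger .$$

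The two expressions in parentheses are $O(|s|^{-2})$, so their $\bar\partial$-derivatives integrate to zero. Together with (12), this proves the two integral identities. Finally,

$$\Gamma\le2\iint\frac{dS}{\max(\delta,|s|-1)^3}=\frac{2\pi(1+3\delta+3\delta^2)}{\delta^3}\le\frac{14\pi}{\delta^3}.$$

## B The constant $\tau_0$

Let $G$ be the potential for the right half-plane. It vanishes on the imaginary axis and at infinity, and it is harmonic for $|s|>1$. Its maximum is therefore attained in $|s|\le1$.

The Green function $\frac12\log(1+4\Re s\,\Re w/|s-w|^2)$ decreases with $|\Im(s-w)|$. The vertical sections of the half-disk are intervals symmetric about the real axis. Hence $G(s)\le G(\Re s)$, and the maximum is attained at some $x\in(0,1]$.

For such $x$,

$$G(x)=-\frac2\pi\iint_{\mathbf D}\operatorname{sign}(\Re w)\log|x-w|\,dS(w).$$

Write $w=re^{j\phi}$, and put $\chi_l=(-1)^{(l-1)/2}$ for odd $l$. We use the Fourier series

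$$\operatorname{sign}(\cos\phi)=\frac4\pi\sum_{l\text{ odd}}\frac{\chi_l\cos l\phi}{l},\qquad\log|x-w|=\log\max(x,r)-\sum_{l\ge1}\Big(\frac{\min(x,r)}{\max(x,r)}\Big)^l\frac{\cos l\phi}{l}.$$

Integration in $\phi$ and then in $r$ gives

$$G(x)=\frac8\pi\sum_{l\text{ odd}}\frac{\chi_l}{l^2}\Big(\frac{x^2}{l+2}+\frac{x^2-x^l}{l-2}\Big).$$

By partial fractions and Leibniz's series, $\sum_{l\text{ odd}}2\chi_l/(l(l^2-4))=-\pi/4$. The coefficient of $x^2$ is therefore $-2$, which proves the formula in (3). Numerically, the maximum is attained at $x\approx0.743$, and $\tau_0\approx0.8974$.
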